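\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\glo}{\underline{g}}
\newcommand{\ghi}{\overline{g}}

\title{Competition Turns Steering into Learning\\ under Metric Manipulation Costs}
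\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what firms deploy when they compete for participants who can manipulate their features. In our model two or more identical firms post bounded real-valued predictors. Manipulation costs obey the triangle inequality, participants take the best offer and split ties evenly, and a firm's profit from a participant is nonincreasing in the score it awards. We impose a regularity condition that holds for every norm and every feature density, in any dimension. A pure equilibrium then always exists. Moreover, in \emph{every} correlated equilibrium the best offer on the market solves a supervised learning problem: it minimizes a convex risk on the unmanipulated data over Lipschitz predictors. With $N$ firms and total regret $\varepsilon$, excess profit is $O(\varepsilon^{1-1/N})$, and we find the optimal constant.

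We use this characterization to compute performative power at symmetric pure equilibria, measured in participant surplus over the actions that do not lower a firm's profit. Power is zero when scores are payments. In classification without payments and with Euclidean costs we give an exact formula, and power can be nearly maximal for any number of firms. For Euclidean costs, a smooth population with a compact nondegenerate Bayes boundary, and small stakes, the equilibrium is an ordinary binary classifier and power is again zero.
\end{abstract}

\section{Introduction}

Competition policy relies on knowing what a competitive market looks like. For prices, Bertrand's model supplies the benchmark: two firms suffice to push the price down to marginal cost. Digital platforms, however, compete with predictors. A content platform scores creators, and a creator chooses both where to publish and how to adapt their content to the scoring rule. Which predictor plays the role of marginal cost?

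\citet{HJM22} suggested an answer when they introduced \emph{performative power}, the largest change that a firm's actions can cause in a population. They liken a firm without such power to a price taker. It can \emph{learn} from the data it has, but it gains nothing from trying to \emph{steer} the population toward other data. In strategic classification, they prove that competition removes performative power at a symmetric equilibrium. Their result assumes two firms, one feature, a monotone posterior, threshold classifiers, and ties that favor the lower threshold.

A threshold behaves like a price, because any two thresholds can be compared. General predictors have no such order. A firm can be generous in one part of the feature space and strict in another, hoping to draw away the profitable participants and leave the rest to its rivals. This is competitive screening with multidimensional private information. Screening games can lack pure equilibria even with two types \citep{RS76}. It is therefore unclear whether a competitive predictor exists, and whether it has anything to do with learning.

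\subsection{Our contribution}

We solve this game for identical firms that post bounded real-valued scores, when the manipulation cost obeys the triangle inequality and ties are split evenly. The dimension, the posterior and the number $N\ge2$ of firms are arbitrary. We require that a firm's profit from a participant be nonincreasing in the score, and that almost nobody be exactly indifferent between manipulating and staying out (Assumption~\ref{ass:reg}).

Our main result, Theorem~\ref{thm:main}, says that the competitive predictor is the solution of a supervised learning problem. The data are the unmanipulated features and labels. The hypothesis class consists of the predictors that are $1$-Lipschitz with respect to the manipulation cost. The loss is determined by the business model: it is the absolute loss for firms that accept or reject, and the squared loss for firms that pay their participants. The correspondence runs in both directions:
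\begin{itemize}
\item Every profile of risk minimizers is a pure Nash equilibrium. A risk minimizer also guarantees its firm the equilibrium profit, whatever the rivals do.
\item In every correlated equilibrium, and hence in every pure or mixed Nash equilibrium, the best offer on the market is almost surely a risk minimizer.
\end{itemize}

Next we allow firms to optimize imperfectly. Suppose their total regret is $\varepsilon\le(N-1)\Delta$, where $\Delta$ is the gap between the full-information monopoly profit and the competitive profit. Theorem~\ref{thm:approx} bounds their joint excess profit by
\[
N\Delta^{1/N}\Big(\frac{\varepsilon}{N-1}\Big)^{1-1/N}-\varepsilon .
\]
A one-dimensional market attains this bound. Thus, in the worst case, a rich feature space gives firms no more room for excess profit than a single threshold does.

Finally we compute performative power at symmetric pure equilibria. We measure it in participant surplus, over the actions that do not lower the firm's profit. Power vanishes whenever the loss is strictly convex, as it is with payments. For classification with Euclidean costs and a density on a convex domain, Theorem~\ref{thm:power} gives an exact formula. Its value is independent of $N$ and can be nearly maximal, so competition alone does not remove power. Theorem~\ref{thm:binary} identifies a regime in every dimension $d\ge2$ where it does, and where firms need only binary classifiers: a smooth population with a compact nondegenerate Bayes boundary, and small stakes.

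\subsection{Related work}

Our starting point is Section~4.3 of \citet{HJM22}, which adds competition to strategic classification \citep{HMPW16}. Later work on performative power has concentrated on measurement \citep{MCH24,HM23}. Multiplayer performative prediction studies equilibria under smoothness and monotonicity conditions \citep{NFDFR22}. \citet{FP26} obtain mixed performatively stable outcomes without such conditions. Stability holds the induced data fixed when a firm deviates, whereas our firms anticipate whom a deviation will attract. In other models of competing learners, participants choose a firm but cannot change their features \citep{BT19,JJH22,SD24}.

The learning problem that we arrive at is known from settings with one decision maker. \citet{vLB04} study classification with Lipschitz functions. The link between the triangle inequality and truthful behavior appears in \citet{KC16} and \citet{BG20}. \citet{PS23} treat the design of falsification-proof allocation rules as the dual of an optimal transport problem; see also \citet{FG26}. We use the same duality. Our contribution is to show that the solutions of this problem are exactly the outcomes of competition.

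Pure equilibria can fail to exist in the screening models of \citet{RS76} and \citet{Riley79}. \citet{AG17} allow multidimensional types and obtain existence for a price-taking equilibrium concept. \citet{KP25} extend Bertrand's zero-profit outcome to menus that must obey monotonicity constraints. In our model the constraints force firms to serve unprofitable participants, and profits can remain positive.

For competition in a single price, \citet{JS15} prove that the correlated equilibrium is unique, and \citet{MLJR26} compare no-regret and no-swap-regret learners. \citet{BM04} construct approximate equilibria with profit of order $\varepsilon^{1-1/N}$, and our tightness example uses their price distribution. We are not aware of an earlier characterization of equilibria, exact or approximate, for firms that compete over participants with multidimensional manipulable features.

\section{Competition for strategic participants}\label{sec:model}

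A participant has features $x$ in a closed set $\cX\subseteq\RR^d$ and a label $y$. The pair $(x,y)$ is drawn from a base distribution, and $\mu$ denotes the law of $x$. Presenting the features $x'$ in place of $x$ costs $c(x,x')$ and leaves the label unchanged. Throughout, $c\colon\cX\times\cX\to[0,\infty)$ is continuous, obeys the triangle inequality, and vanishes exactly on the diagonal. It need not be symmetric.

Each of $N\ge2$ firms posts a predictor $\theta\colon\cX\to[0,\gamma]$, where $\gamma>0$. Scores are measured in units of participant utility. The predictor's \emph{offer} to a participant with features $x$ is
\[
f_\theta(x)=\max_{x'\in\cX}\ \theta(x')-c(x,x').
\]
We allow all predictors for which this maximum has a measurable maximizer. A participant joins a firm with the largest offer if that offer is positive, and otherwise stays out. Ties between firms are broken uniformly at random. The participant then presents a maximizer, keeping $x$ whenever this is optimal.

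A firm earns a \emph{margin} on each participant who joins it. The margin depends on the label $y$ and on the score $s$ awarded. It is the same for all firms, and it is continuous and nonincreasing in $s$. We can therefore write it as
\[
-\partial_s\ell(s,y)
\]
for a \emph{loss} $\ell$ that is convex and continuously differentiable in $s\in[0,\gamma]$. We assume that $\ell(0,y)$, $\partial_s\ell(0,y)$ and $\partial_s\ell(\gamma,y)$ are integrable. The expected margin at $x$ is $\omega(x,s)=\E[-\partial_s\ell(s,y)\mid x]$.

\subsection{Running example: Competing for content creators}

Suppose the participants are creators, and each of them publishes on one platform. Two business models lead to two familiar losses.

\paragraph{Classification.} Labels are binary. A platform gains $1$ from hosting a creator with $y=1$ and loses $1$ on a creator with $y=0$. The loss is then the absolute loss $\ell(s,y)=|s-\gamma y|$. Acceptance is worth $\gamma$ to a creator, so a binary classifier with acceptance region $A$ is the predictor $\gamma\one_A$. Up to scale, these are the payoffs of \citet{HJM22}. An intermediate score $s$ means acceptance after a hurdle that costs the creator $\gamma-s$, such as a waiting period.

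\paragraph{Payments.} The label is the revenue that a creator brings in, and the score is what the platform pays them. The margin is $y-s$, and the loss is the squared loss $\ell(s,y)=\frac12(s-y)^2$.

\subsection{Strategy-proof predictors and equilibria}

A predictor gives nobody a strict reason to manipulate exactly when it belongs to
\[
\cK=\big\{f\colon\cX\to[0,\gamma]\ :\ f(a)-f(b)\le c(b,a)\text{ for all }a,b\in\cX\big\}.
\]
By the triangle inequality every offer $f_\theta$ lies in $\cK$, and every $f\in\cK$ is its own offer. The score that $\theta$ awards to a best-responding participant is at least $f_\theta(x)$. Replacing $\theta$ by $f_\theta$ therefore preserves everybody's choice of firm and weakly increases the firm's profit. It follows that an equilibrium of the game restricted to $\cK$ is an equilibrium of the full game. It also follows that the offers in an exact or approximate equilibrium of the full game form such an equilibrium of the restricted game. From now on firms choose from $\cK$.

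Given a profile $(f_1,\dots,f_N)$, we call $F=\max_i f_i$ the \emph{market offer}. Its value $F(x)$ is the surplus of a participant with features $x$. If firm $i$ deploys $h$, its share of the participants at $x$ and its profit are
\[
\sigma_i(h)(x)=\frac{\one\big[h(x)>0\text{ and }h(x)\ge f_j(x)\text{ for all }j\ne i\big]}{1+|\{j\ne i: f_j(x)=h(x)\}|},
\qquad
\Pi_i(h)=\int\omega(x,h(x))\,\sigma_i(h)(x)\dd\mu .
\]

\begin{definition}
A random profile $(f_1,\dots,f_N)$ is an \emph{$\varepsilon$-correlated equilibrium} if
\[
\sum_{i=1}^N\ \sup_{\phi}\ \E\big[\Pi_i(\phi(f_i))-\Pi_i(f_i)\big]\le\varepsilon,
\]
where $\phi$ ranges over measurable maps from $\cK$ to $\cK$. For $\varepsilon=0$ it is a \emph{correlated equilibrium}.
\end{definition}

We make one further assumption on the population. It rules out a positive mass of participants for whom manipulating is exactly as good as staying out.

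\begin{assumption}[Negligible indifference]\label{ass:reg}
For every $f\in\cK$, the set
\[
\{b\in\cX:\ f(b)=0\text{ and }f(a)=c(b,a)\text{ for some }a\ne b\}
\]
has $\mu$-measure zero.
\end{assumption}

\begin{lemma}\label{lem:reg}
Assumption~\ref{ass:reg} holds if $\mu$ has a Lebesgue density and $c(x,x')$ is a strictly increasing function of $\|x-x'\|$ for some norm.
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\section{From steering to learning}\label{sec:main}

Each firm in our game takes full account of how participants will respond to it. In contrast, the \emph{ex-ante risk}
\[
\Risk(f)=\E\big[\ell(f(x),y)\big]
\]
is computed on the base distribution and makes no reference to rivals. A \emph{risk minimizer} is a minimizer of $\Risk$ over $\cK$. Risk minimizers exist, and the total margin
\[
\rho=\int_{\{g>0\}}\omega(x,g(x))\dd\mu
\]
is nonnegative and is the same for every risk minimizer $g$ (Lemmas~\ref{lem:facts} and~\ref{lem:min}). We call $\rho$ the \emph{competitive profit}.

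\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model} with $N\ge2$ firms, and let Assumption~\ref{ass:reg} hold.
\begin{enumerate}[label=(\alph*)]
\item Every profile of risk minimizers is a pure Nash equilibrium. A firm that deploys a risk minimizer earns at least $\rho/N$ against any predictors of its rivals.
\item In every correlated equilibrium, the market offer $F$ is almost surely a risk minimizer, and each firm has expected profit $\rho/N$.
\end{enumerate}
\end{theorem}

In particular, $(g,\dots,g)$ is a Nash equilibrium if and only if $g$ is a risk minimizer. The set of equilibrium market offers is the same for two firms as for any larger number.

With payments, the market performs Lipschitz least-squares regression, and the equilibrium surplus is unique $\mu$-almost everywhere. In classification, let $p(x)=\Pr[y=1\mid x]$. By Lemma~\ref{lem:facts}(ii), every equilibrium accepts almost all participants with $p(x)>\frac12$, and any two equilibria make the same decision on almost all participants with $p(x)<\frac12$. The profit $\rho$ can be positive, because no firm can outbid a rival who already awards the top score. The zero-profit equilibrium of \citet{HJM22} differs in this respect because their tie-breaking rule lets a firm win such participants by lowering its threshold.

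\paragraph{Why firms cannot skim the profitable participants.}
Fix a risk minimizer $g$, and weight each participant by the absolute value of their expected margin under $g$. Optimal transport duality matches profitable participants $a$ with unprofitable participants $b$ of equal weight, in such a way that
\[
g(a)-g(b)=c(b,a).
\]
Unmatched profitable participants already receive the top score, and unmatched unprofitable ones stay out. Now suppose that a firm outbids $g$ at $a$. Then $b$ can imitate $a$, so the firm also outbids $g$ at $b$. Every profitable participant it wins arrives with an unprofitable partner. Since a single matching works against all deviations, this gives part~(a).

Part~(b) requires more, because against randomized rivals different participants are won with different probabilities. We first show that all margins are competitive, using the argument of the next section. We then rule out overly generous offers by letting a firm imitate an independent copy of its rivals.

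\begin{example}[Part~(b) can fail without Assumption~\ref{ass:reg}]
Consider classification with two firms on a two-point space. A mass of $3/5$ has features $a$ and label $1$. A mass of $2/5$ has features $b$ and label $0$. Moving between the points costs $\gamma/2$. The risk minimizer is $(g(a),g(b))=(\gamma,\gamma/2)$. Yet it is also an equilibrium for both firms to offer $(\gamma/2,0)$. Each earns $3/10$, while a higher offer at $a$ attracts everybody and earns $1/5$.
\end{example}

\section{Approximate equilibria}\label{sec:approx}

Firms that adjust their predictors over time will not be in exact equilibrium. The empirical distribution of their play is an $\varepsilon$-correlated equilibrium, where $\varepsilon$ is the sum of their average swap regrets. We now ask how far such play can be from the competitive outcome.

A monopolist who could select participants by their true features and leave them no surplus would earn $M=\int\omega(x,0)_+\dd\mu$. Let $\Delta=M-\rho\ge0$. For $f\in\cK$, write
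\[
m_f(x)=\omega(x,f(x))\,\one[f(x)>0]
\]
for the margin that the firms jointly earn at $x$ when the market offer is $f$.

\begin{theorem}\label{thm:approx}
Let Assumption~\ref{ass:reg} hold, let $g$ be a risk minimizer, and let $0\le\varepsilon\le(N-1)\Delta$. Set
\[
\delta=N\Delta^{1/N}\Big(\frac{\varepsilon}{N-1}\Big)^{1-1/N}.
\]
Every $\varepsilon$-correlated equilibrium satisfies
\[
\rho-\varepsilon\ \le\ \E\sum_{i=1}^N\Pi_i(f_i)\ \le\ \rho+\delta-\varepsilon
\qquad\text{and}\qquad
\E\int|m_F-m_g|\dd\mu\ \le\ 2\delta .
\]
\end{theorem}

The second bound compares the two markets participant by participant. In classification, the integral is the mass on which the market's accept/reject decision differs from that of $g$, weighted by $|2p(x)-1|$. With payments, the integrand is $|F-g|$ wherever both offers are positive. The dimension, the cost and the population enter $\delta$ only through $\Delta$. For two firms, $\delta=2\sqrt{\Delta\varepsilon}$.

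\begin{proposition}\label{prop:tight}
There is a classification market on the real line that satisfies Assumption~\ref{ass:reg}, has $\Delta=\frac12$, and has the following property. For every $N\ge2$ and $0<\varepsilon\le(N-1)\Delta$, some $\varepsilon$-correlated equilibrium in independent threshold classifiers has total expected profit exactly $\rho+\delta-\varepsilon$.
\end{proposition}

For a single price, one proves such bounds by testing each price between the monopoly price and marginal cost as a deviation. We replace this range of prices by an increasing path of predictors that starts at zero and stays below $g$. The path comes from a one-sided variant of the proximal point method \citep{Rock76}. At time $\tau$ its total margin exceeds $\rho$ by at most $\Delta e^{-\tau}$. The equilibrium conditions limit the market's margins in excess of the path's to $\varepsilon e^{\tau/(N-1)}-\varepsilon$. Optimizing over $\tau$ gives the theorem.

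\section{Performative power at equilibrium}\label{sec:power}

Suppose that all firms deploy the same risk minimizer $g$. By Theorem~\ref{thm:main}, this covers every symmetric pure equilibrium. To apply the definition of \citet{HJM22}, we must choose an outcome variable and an action set.

As the outcome we take the participant's surplus. Presented features would be ambiguous here, since many participants have several best responses. If one firm switches to $f$, the surplus changes from $g$ to $\max(f,g)$. As the action set we take the predictors that cost the firm at most $\eta\ge0$ in profit. Performative power is then
\[
\PP_\eta=\sup_{f\in\cF_\eta}\int(f-g)_+\dd\mu,
\qquad
\cF_\eta=\{f\in\cK:\ \Pi_i(f)\ge\rho/N-\eta\}.
\]
We write $\PP=\PP_0$. At a zero-profit equilibrium, $\cF_0$ consists of the actions with nonnegative profit, which is the restriction used by \citet{HJM22}. We have $\PP=0$ exactly when no action in $\cF_0$ gives a positive mass of participants an option that is strictly better than their current one.

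\subsection{When competition removes power}

In classification, let $Z$ be the support of the restriction of $\mu$ to $\{g=0,\ p<\frac12\}$. It describes the unprofitable participants whom the market excludes. Define
\[
D(x)=\min\Big\{\gamma,\ \inf_{z\in Z}c(z,x)\Big\},
\]
with $D=\gamma$ if $Z$ is empty. This is the most generous offer that keeps $Z$ out.

\begin{theorem}\label{thm:power}
Let Assumption~\ref{ass:reg} hold, and let all $N\ge2$ firms deploy a risk minimizer $g$.
\begin{enumerate}[label=(\alph*)]
\item If the loss is strictly convex in the score, then $\PP=0$. If it is $\lambda$-strongly convex, then $\PP_\eta\le\eta/\lambda$.
\item In classification, $\PP\le\int(D-g)\dd\mu$. Equality holds if $\cX$ is convex, $c$ is the Euclidean distance, and $\mu$ has a Lebesgue density.
\end{enumerate}
\end{theorem}

With payments $\lambda=1$, so a firm pays in full for every unit of surplus it moves. Without payments, a more generous offer is costly only through the participants it attracts. Part~(b) shows that power then depends on the location of the excluded participants. The number of rivals plays no role.

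\begin{example}[Nearly maximal power with any number of firms]
Consider classification on $\cX=[0,\infty)$ with $c(x,x')=|x-x'|$, a positive density, and $y=\one[x>x_0]$. Suppose that $\mu([0,x_1])=2\mu([0,x_0])$ for some $x_1\in(x_0,\gamma)$. The threshold classifier at $x_1$ has offer $g(x)=\gamma-(x_1-x)_+$. Match the negative participants in $[0,x_0]$ with the positive ones in $(x_0,x_1]$. Then $g$ maximizes the score difference on every matched pair and gives all other participants the top score, so it is a risk minimizer. Nobody is excluded, and hence $\PP=\E[(x_1-x)_+]$. If $x_1$ is close to $\gamma$ and most of the mass is close to $0$, then $\PP$ is close to its largest possible value $\gamma$. Any firm could accept everybody and end all manipulation, at no cost to itself.
\end{example}

\subsection{Binary classifiers}

In general a risk minimizer for classification may rely on hurdles. Our last result shows that smooth populations do not need them when the stakes $\gamma$ are small.

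\begin{theorem}\label{thm:binary}
Consider classification on $\cX=\RR^d$, $d\ge2$, with Euclidean cost. Suppose that $\mu$ has a Lebesgue density, and that the signed measure $(2p-1)\mu$ has a $C^\infty$ density $q$. Suppose that the Bayes boundary $\Sigma=\{q=0\}$ is nonempty and compact, and that $\nabla q\ne0$ on $\Sigma$. Then, for all sufficiently small $\gamma$, the risk minimizer is unique, it is the offer of a binary classifier, and $\PP=0$.
\end{theorem}

By Theorem~\ref{thm:main}(a), it is a Nash equilibrium for all firms to deploy this classifier, also in the game where only binary classifiers are allowed. The proof constructs its boundary. Each boundary point attracts the participants on a normal segment of length $\gamma$, and the boundary is placed so that every such segment breaks even.

\section{Discussion}

In the markets we study, the analogy between supervised learning and price taking is exact. This gives regulators a competitive benchmark in the form of a convex program. Its inputs are the unmanipulated data, the manipulation cost, the score range and the margin. Theorem~\ref{thm:approx} adds that a market whose margins are far from the benchmark must exhibit substantial regret, the quantity that \citet{HLZ24} propose to audit in pricing algorithms.

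Several restrictions matter. Our firms are identical, and participants choose among them by surplus alone. The triangle inequality excludes quadratic costs. The monotonicity of the margin excludes acceptance lotteries, in which a firm's gain from a positive participant grows with the score. Theorem~\ref{thm:main}(b) determines the market offer and makes no claim about the losing offers. For firms that are confined to binary classifiers, we obtain an equilibrium when some risk minimizer is the offer of such a classifier, as in Theorem~\ref{thm:binary}. We do not characterize all equilibria of that restricted game.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary results}

We write $\vee$ and $\wedge$ for the pointwise maximum and minimum. The set $\cK$ is convex and closed under both operations, hence under order statistics. If $f,f'\in\cK$ and $t\ge0$, then $(f-t)_+$ and $f\wedge(f'+t)$ lie in $\cK$. Since $c$ is continuous, $\cK$ is equicontinuous. It is therefore compact and metrizable under locally uniform convergence, and we give it the Borel $\sigma$-algebra.

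Let $w=w_+-w_-$ be a finite signed measure on $\cX$, and let $J_w(f)=\int f\dd w$. We call $f$ \emph{$w$-optimal} if it maximizes $J_w$ over $\cK$. By Fubini's theorem,
\begin{equation}\label{eq:layer}
\int_0^\infty w(\{f>f'+t\})\dd t=J_w(f\vee f')-J_w(f')=J_w(f)-J_w(f\wedge f').
\end{equation}

The first lemma is a standard form of transport duality.

\begin{lemma}\label{lem:dual}
There are finite nonnegative measures $\pi$ on $\cX\times\cX$ and $r_+,r_-$ on $\cX$ with the following properties. The marginals $\pi_1,\pi_2$ of $\pi$ satisfy $w_+=\pi_1+r_+$ and $w_-=\pi_2+r_-$. A predictor $f\in\cK$ is $w$-optimal if and only if
\begin{equation}\label{eq:slack}
f(a)-f(b)=c(b,a)\ \ \text{for $\pi$-a.e.\ }(a,b),\qquad f=\gamma\ \ r_+\text{-a.e.},\qquad f=0\ \ r_-\text{-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Add an isolated point $*$ to $\cX$. For $a,b\in\cX$ set $C(a,b)=c(b,a)\wedge\gamma$, $C(a,*)=\gamma$, and $C(*,b)=C(*,*)=0$. The cost $C$ is bounded and continuous and obeys the triangle inequality. The functions with $f(*)=0$ and $f(a)-f(b)\le C(a,b)$ on the enlarged space are exactly the elements of $\cK$.

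The measures $\alpha=w_++w_-(\cX)\delta_*$ and $\beta=w_-+w_+(\cX)\delta_*$ have equal mass. Kantorovich duality \citep[Theorems~4.1 and~5.10]{Villani09} states that a coupling of $\alpha$ and $\beta$ with minimal cost exists, and that its cost is the supremum of $\int\psi\dd\alpha-\int\psi'\dd\beta$ over bounded continuous functions with $\psi(a)-\psi'(b)\le C(a,b)$. Given such a pair, the function $f(a)=\inf_b\{\psi'(b)+C(a,b)\}$ satisfies $\psi\le f\le\psi'$ and $f(a)-f(b)\le C(a,b)$. Subtracting $f(*)$ shows that the minimal cost equals $\max_\cK J_w$.

Let $\pi$ be the restriction of an optimal coupling to the pairs in $\cX\times\cX$ with $c(b,a)<\gamma$. Put $r_+=w_+-\pi_1$ and $r_-=w_--\pi_2$. The minimal cost is $\int c(b,a)\dd\pi+\gamma r_+(\cX)$. Hence
\[
\max_\cK J_w-J_w(f)=\int\big(c(b,a)-f(a)+f(b)\big)\dd\pi+\int(\gamma-f)\dd r_++\int f\dd r_- ,
\]
and all three integrands are nonnegative.
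\end{proof}

For every bounded measurable $\psi$ we thus have
\begin{equation}\label{eq:split}
\int\psi\dd w=\int\big(\psi(a)-\psi(b)\big)\dd\pi+\int\psi\dd r_+-\int\psi\dd r_- .
\end{equation}

\begin{lemma}\label{lem:facts}
Let Assumption~\ref{ass:reg} hold, let $w\ll\mu$, let $g$ be $w$-optimal, and let $f\in\cK$.
\begin{enumerate}[label=(\roman*)]
\item For $\pi$-a.e.\ $(a,b)$ we have $g(a)>g(b)>0$ and $f(a)-g(a)\le f(b)-g(b)$.
\item The measures $w_+$ and $\pi_2$ are concentrated on $\{g>0\}$, and $r_-$ is the restriction of $w_-$ to $\{g=0\}$. Hence $w(\{g>0\})=r_+(\cX)$, and up to $|w|$-null sets $\{g>0\}$ is the same for all $w$-optimal $g$.
\item $w(\{g>f\})\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $w_+$ and $w_-$ are mutually singular, $a\ne b$ for $\pi$-a.e.\ pair. So $g(a)-g(b)=c(b,a)>0$. If also $g(b)=0$, then $b$ lies in the null set of Assumption~\ref{ass:reg}. As $\pi_2\ll\mu$, we get $g(b)>0$ almost everywhere. The last claim in (i) follows from $f(a)-f(b)\le c(b,a)$. Part~(ii) follows from (i) and \eqref{eq:slack}. For (iii), apply \eqref{eq:split} to the indicator of $\{g>f\}$. By (i) this set contains $a$ whenever it contains $b$, and it is $r_-$-null.
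\end{proof}

Call $\omega$ a \emph{margin function} if it is measurable in $x$, continuous and nonincreasing in $s$, and bounded in absolute value by a $\mu$-integrable function of $x$. Its \emph{risk} is $-\int\int_0^{f(x)}\omega(x,s)\dd s\dd\mu$. For the $\omega$ of Section~\ref{sec:model}, this is $\Risk(f)$ up to a constant. Let $w_f$ be the signed measure with $\mu$-density $\omega(x,f(x))$. Part~(ii) below is the usual lattice comparison argument \citep{Topkis78}.

\begin{lemma}\label{lem:min}
Let $\omega$ be a margin function.
\begin{enumerate}[label=(\roman*)]
\item Its risk has a minimizer over $\cK$. A predictor $g\in\cK$ is a minimizer if and only if it is $w_g$-optimal. All minimizers have the same measure $w_g$.
\item Let $\omega'\le\omega$ be another margin function, and let $g'$ and $g$ be minimizers for $\omega'$ and $\omega$. Then $g\wedge g'$ is a minimizer for $\omega'$, and $g\vee g'$ is a minimizer for $\omega$.
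\end{enumerate}
\end{lemma}

\begin{proof}
The risk is convex and continuous on the compact convex set $\cK$. Its derivative at $g$ in the direction $f-g$ is $-\int(f-g)\dd w_g$. This gives the first two claims. On the segment between two minimizers $g$ and $f$ the risk is constant, so the derivative vanishes at both ends. Therefore $\int(f-g)\big(\omega(x,g)-\omega(x,f)\big)\dd\mu=0$. The integrand is nonnegative, so $w_f=w_g$.

For (ii), let $\Risk$ and $\Risk'$ be the two risks. Then
\[
\big[\Risk(g\vee g')-\Risk(g)\big]+\big[\Risk'(g\wedge g')-\Risk'(g')\big]=\int_{\{g'>g\}}\int_{g(x)}^{g'(x)}(\omega'-\omega)\dd s\dd\mu\le0 .
\]
Both brackets are nonnegative, so both vanish.
\end{proof}

From now on $g$ is a risk minimizer, $w=w_g$, and $J=J_w$. The measures $\pi,r_+,r_-$ are those of Lemma~\ref{lem:dual} for this $w$. Under Assumption~\ref{ass:reg} we have $\rho=r_+(\cX)$.

\subsection{Proof of Lemma~\ref{lem:reg}}

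Suppose that $f(b)=0$ and $f(a)=c(b,a)$ with $a\ne b$. Every $z\in\cX$ with $\|z-a\|<\|b-a\|$ has $f(z)\ge f(a)-c(z,a)>0$. So the closed set $\{f=0\}$ misses an open ball that has $b$ on its boundary, and $b$ is not a Lebesgue density point of $\{f=0\}$. By the density theorem, such points $b$ form a null set.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Where $h>0$, the share $\sigma_i(h)$ is a nondecreasing function of the differences $h-f_j$, $j\ne i$.

First let $h$ be $w$-optimal and let the rivals be arbitrary. Lemma~\ref{lem:facts}(i) gives $\sigma_i(h)(a)\ge\sigma_i(h)(b)$ for $\pi$-a.e.\ pair. By \eqref{eq:slack}, the share is at least $1/N$ $r_+$-a.e.\ and is zero $r_-$-a.e. So \eqref{eq:split} yields
\begin{equation}\label{eq:guarantee}
\int\sigma_i(h)\dd w\ \ge\ \frac\rho N+\int\big|\sigma_i(h)(a)-\sigma_i(h)(b)\big|\dd\pi .
\end{equation}
If $h$ is a risk minimizer, the left side is $\Pi_i(h)$. This proves the guarantee.

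Now let all rivals deploy risk minimizers, and let $h\in\cK$ be arbitrary. For $\pi$-a.e.\ pair and all $j\ne i$, we have $h(a)-f_j(a)\le h(b)-f_j(b)$ and $f_j(b)>0$. Hence $\sigma_i(h)(a)\le\sigma_i(h)(b)$. All rivals offer $\gamma$ $r_+$-a.e., so the share there is at most $1/N$. Thus
\begin{equation}\label{eq:cap}
\int\sigma_i(h)\dd w\ \le\ \frac\rho N-\int\sigma_i(h)\dd r_- .
\end{equation}
Where the share is positive we have $h\ge f_j$, and so $\omega(x,h)\le\omega(x,f_j)$. Since $w_{f_j}=w$, it follows that $\Pi_i(h)\le\int\sigma_i(h)\dd w\le\rho/N$. Together with the guarantee, this shows that every risk minimizer is a best response.\qed

\subsection{Proof of Theorem~\ref{thm:approx}}

For $f\in\cK$ define
\[
\Omega_f(x)=\begin{cases}\omega(x,f(x))&\text{if }f(x)>0,\\ \omega(x,0)_+&\text{if }f(x)=0.\end{cases}
\]
Then $m_f\le\Omega_f$, and $\Omega_f(x)$ is nonincreasing in $f(x)$. By Lemma~\ref{lem:facts}(ii), $\Omega_g=m_g$ almost everywhere, so $\int\Omega_g\dd\mu=\rho$. Fix an $\varepsilon$-correlated equilibrium, and for $h\in\cK$ let
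\[
V(h)=\E\int(\Omega_F-\Omega_h)_+\dd\mu .
\]
The functional $V$ is nondecreasing in $h$, and $V(0)=0$. We will show that $V(g)\le\delta-\varepsilon$.

\paragraph{Step 1: Outbidding.} We claim that every $h\in\cK$ satisfies
\begin{equation}\label{eq:outbid}
(N-1)\,\E\int_{\{h>F\}}\Omega_h\dd\mu\ \le\ \varepsilon+V(h).
\end{equation}
For $t>0$ consider the deviation $f_i\mapsto f_i\vee(h-t)_+$. The sets $\{F=h-t\}$ are disjoint for different $t$. So for all but countably many $t$, this set is null under the product of $\mu$ and the law of the profile. Fix such a $t$. Where $h-t<F$, the deviation does not change the firm's profit. Where $h-t>F$, the deviating firm wins alone. Summing the $N$ unilateral gains gives
\[
\E\int_{\{h-t>F\}}\big(N\omega(x,h-t)-m_F\big)\dd\mu\le\varepsilon .
\]
Let $t\downarrow0$. Dominated convergence gives $\E\int_{\{h>F\}}(N\Omega_h-m_F)\dd\mu\le\varepsilon$. Since $m_F-\Omega_h\le(\Omega_F-\Omega_h)_+$, this proves \eqref{eq:outbid}.

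\paragraph{Step 2: A path of deviations.} Fix $\Lambda>1$. We construct $0=h_0\le h_1\le h_2\le\dots\le g$ in $\cK$, and abbreviate $\Omega_k=\Omega_{h_k}$. Given $h_{k-1}$, set
\[
\omega_k(x,s)=\omega(x,s)-\Lambda\big(\Omega_{k-1}(x)-\omega(x,s)\big)_+ .
\]
This is a margin function with $\omega_k\le\omega$. For $k\ge2$ we also have $\omega_k\ge\omega_{k-1}$, because $\Omega_{k-1}\le\Omega_{k-2}$. Take any minimizer $h$ for $\omega_k$, and put $h_k=(h\vee h_{k-1})\wedge g$. By Lemma~\ref{lem:min}(ii), $h_k$ is again a minimizer for $\omega_k$. Clearly $h_{k-1}\le h_k\le g$.

Let $w_k$ have $\mu$-density $\omega_k(x,h_k(x))$, so that $h_k$ is $w_k$-optimal. On $\{h_k>0\}$ this density equals
\begin{equation}\label{eq:density}
\Omega_k-\Lambda(\Omega_{k-1}-\Omega_k).
\end{equation}
On $\{h_k=0\}$ we also have $h_{k-1}=0$, and there the density is positive wherever $\omega(x,0)>0$. By Lemma~\ref{lem:facts}(ii) this happens only on a null set. Hence $\Omega_k=\Omega_{k-1}=0$ almost everywhere on $\{h_k=0\}$. With $T_k=\int\Omega_k\dd\mu$ we obtain
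\[
\rho_k:=w_k(\{h_k>0\})=T_k-\Lambda(T_{k-1}-T_k).
\]

\paragraph{Step 3: The margins along the path decay.} We claim that $\rho_k\le\rho$. Let $B=\{h_k=g>0\}$.

First apply Lemmas~\ref{lem:dual} and~\ref{lem:facts} to $w_k$. For almost every matched pair with $b\in B$, we have $h_k(a)>0$ and
\[
0\le g(a)-h_k(a)\le g(b)-h_k(b)=0,
\]
so $a\in B$. The unmatched positive mass has total $\rho_k$ and lies in $\{h_k=\gamma\}\subseteq B$. The unmatched negative mass lies outside $B$. By \eqref{eq:split}, $w_k(B)\ge\rho_k$.

Next apply the same lemmas to $w$. For almost every matched pair with $a\in B$, we have $g(b)>0$ and
\[
0=h_k(a)-g(a)\le h_k(b)-g(b)\le0,
\]
so $b\in B$. By \eqref{eq:split}, $w(B)\le\rho$. On $B$ we have $\omega_k(x,h_k)\le\omega(x,g)$, so $w_k(B)\le w(B)$. This proves the claim.

The claim rearranges to $(1+\Lambda)(T_k-\rho)\le\Lambda(T_{k-1}-\rho)$. Since $T_0=M$,
\begin{equation}\label{eq:decay}
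T_k-\rho\le\Delta\,(1+1/\Lambda)^{-k}.
\end{equation}

\paragraph{Step 4: The market's excess grows slowly.} Write $V_k=V(h_k)$. For every realization of $F$, Lemma~\ref{lem:facts}(iii) gives $w_k(\{h_k>F\})\ge0$. By \eqref{eq:density},
\[
\E\int_{\{h_k>F\}}\Omega_k\dd\mu\ \ge\ \Lambda\,\E\int_{\{h_k>F\}}(\Omega_{k-1}-\Omega_k)\dd\mu\ \ge\ \Lambda(V_k-V_{k-1}).
\]
The last inequality holds because the integrands of $V_k$ and $V_{k-1}$ both vanish where $h_k\le F$, and elsewhere differ by at most $\Omega_{k-1}-\Omega_k$. Together with \eqref{eq:outbid}, this gives $(N-1)\Lambda(V_k-V_{k-1})\le\varepsilon+V_k$. Since $V_0=0$,
\begin{equation}\label{eq:growth}
\varepsilon+V_k\le\varepsilon\Big(1-\frac1{(N-1)\Lambda}\Big)^{-k}.
\end{equation}

\paragraph{Step 5: Conclusion.} As $\Omega_k\ge\Omega_g$, we have $V(g)\le V_k+T_k-\rho$. Fix $\tau>0$, take $\Lambda=k/\tau$ in \eqref{eq:decay} and \eqref{eq:growth}, and let $k\to\infty$. We get
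\[
\varepsilon+V(g)\le\varepsilon e^{\tau/(N-1)}+\Delta e^{-\tau}.
\]
By continuity this also holds at $\tau=0$. If $\varepsilon>0$, choose $e^{-\tau}=\big(\varepsilon/((N-1)\Delta)\big)^{1-1/N}$, which makes the right side equal to $\delta$. If $\varepsilon=0$, let $\tau\to\infty$. In both cases
\begin{equation}\label{eq:V}
\E\int(m_F-m_g)_+\dd\mu\le V(g)\le\delta-\varepsilon .
\end{equation}
The total expected profit is $\E\int m_F\dd\mu$, so it is at most $\rho+\delta-\varepsilon$. It is at least $\rho-\varepsilon$, because each firm can secure $\rho/N$ by deviating to $g$. Finally,
\[
\E\int|m_F-m_g|\dd\mu=2\,\E\int(m_F-m_g)_+\dd\mu-\E\int(m_F-m_g)\dd\mu\le2(\delta-\varepsilon)+\varepsilon\le2\delta .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Apply Theorem~\ref{thm:approx} with $\varepsilon=0$. The total expected profit is $\rho$. Each firm can secure $\rho/N$, so each earns exactly that. It remains to show that $F$ is a risk minimizer.

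\paragraph{Step 1: Reduction to fixed margins.} By Theorem~\ref{thm:approx} and \eqref{eq:V}, almost surely we have $m_F=m_g$ and $m_F\le\Omega_F\le\Omega_g=m_g$ almost everywhere. So $\Omega_F=\Omega_g$ as well. It follows that $\omega(x,F)=\omega(x,g)$ almost everywhere. This is clear where $F$ and $g$ are both positive or both zero. Suppose that exactly one of them is positive, with value $s$. Then $m_F=m_g$ gives $\omega(x,s)=0$, and $\Omega_F=\Omega_g$ gives $\omega(x,0)\le0$. By monotonicity $\omega(x,0)=0$.

Thus $w_F=w$ almost surely. The identity $m_F=m_g$ now shows that $F=0$ almost everywhere on the set where $g=0$ and $\omega(x,0)<0$. That is,
\begin{equation}\label{eq:exclude}
F=0\quad r_-\text{-a.e., almost surely.}
\end{equation}

Let $\cK'$ be the set of $f\in\cK$ with $\omega(x,f)\ge\omega(x,g)$ almost everywhere. It is closed, it is closed under $\vee$, and it contains every element of $\cK$ that lies below one of its members. It contains $g$, and almost surely it contains $F$ and all $f_i$. Put
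\[
L_i(h)=\int\sigma_i(h)\dd w .
\]
For $h\in\cK'$ we have $\Pi_i(h)\ge L_i(h)$. Also $\Pi_i(f_i)=L_i(f_i)$ almost surely, because $f_i=F$ wherever firm $i$ has a positive share. Hence no deviation with values in $\cK'$ raises the expectation of $L_i$ above $\E L_i(f_i)=\rho/N$.

Let $\cG$ be the set of $w$-optimal elements of $\cK'$. It is compact and contains $g$. It is closed under $\vee$ and $\wedge$, since $J(f\vee f')+J(f\wedge f')=J(f)+J(f')$. Taking running minima and maxima along a dense sequence shows that $\cG$ has a least element $\glo$ and a greatest element $\ghi$.

\paragraph{Step 2: $F\ge\glo$.} Apply \eqref{eq:outbid} to $h=(g-t)_+$ with $t>0$. We have $V(h)\le V(g)=0$ and $\Omega_h\ge\omega(x,g)$. So $\E\,w(\{g>F+t\})\le0$. By \eqref{eq:layer}, $\E[J(g)-J(g\wedge F)]\le0$. Hence $g\wedge F\in\cG$ almost surely, and $F\ge\glo$.

\paragraph{Step 3: The second-best offer is at most $\ghi$.} Let $G(x)$ be the second largest of $f_1(x),\dots,f_N(x)$, counted with multiplicity. Consider the deviation $f_i\mapsto f_i\wedge(\ghi+t)$. Take $t>0$ outside a countable set, so that ties between any $f_j$ and $\ghi+t$ have measure zero.

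Where $G<\ghi+t$, the deviating firm's share does not change. Where $G>\ghi+t$, the deviating firm loses its entire share, and the original shares sum to one. Summing over the firms gives $\E\,w(\{G>\ghi+t\})\ge0$. By \eqref{eq:layer}, $\E[J(G\vee\ghi)-J(\ghi)]\ge0$. So $G\vee\ghi\in\cG$ almost surely, which means $G\le\ghi$.

\paragraph{Step 4: Matched participants are won together.} Call a function \emph{balanced} if it takes the same value at $a$ and $b$ for $\pi$-a.e.\ pair. Call a set balanced if its indicator is. Let $H_i=\max_{j\ne i}f_j$, and fix $h\in\cG$. Since $\E L_i(h)\le\rho/N$, inequality \eqref{eq:guarantee} shows that almost surely $L_i(h)=\rho/N$ and $\sigma_i(h)$ is balanced. The function $h$ is positive at both points of almost every pair, so there its share vanishes exactly when $H_i>h$. Therefore
\begin{equation}\label{eq:balanced}
\text{for each $h\in\cG$ and each $i$, the set $\{H_i>h\}$ is almost surely balanced.}
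\end{equation}

\paragraph{Step 5: $F\le\ghi$.} Fix $i$ and write $H=H_i$. Let $H'$ have the law of $H$ and be independent of the profile. The sets $O=\{H>\ghi\}$ and $O'=\{H'>\ghi\}$ are balanced by \eqref{eq:balanced}. The set $O'$ is $r_+$-null by \eqref{eq:slack} and $r_-$-null by \eqref{eq:exclude}. So almost surely, by \eqref{eq:split},
\begin{equation}\label{eq:zero}
\int_{O'}\psi\dd w=0\qquad\text{for every bounded balanced }\psi .
\end{equation}

Take $t>0$ outside a countable set, so that ties between $H$ and $\ghi+t$ have measure zero. Let
\[
h=\ghi\vee\big(H'\wedge(\ghi+t)\big).
\]
Conditionally on $H'$, this is a constant deviation in $\cK'$. Hence $\E[L_i(h)-L_i(\ghi)]\le0$.

We now compute this difference. Outside $O'$ we have $h=\ghi$. The share $\sigma_i(\ghi)$ is balanced, so by \eqref{eq:zero} it integrates to zero over $O'$. On $O'\setminus O$ the offer $h$ wins alone, and $w(O'\setminus O)=0$ by \eqref{eq:zero}. On $O\cap O'$ we have $h>\ghi$, and by Step~3 exactly one rival exceeds $\ghi$. Let $\chi(u)$ equal $1$, $\frac12$ or $0$ according as $u$ is positive, zero or negative. Then
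\[
L_i(h)-L_i(\ghi)=\int_{O\cap O'}\chi\big((H'\wedge(\ghi+t))-H\big)\dd w .
\]
For real numbers $u,v$ different from $s$, we have
\[
\chi\big((u\wedge s)-v\big)+\chi\big((v\wedge s)-u\big)=1-\one[u\wedge v>s].
\]
The pair $(H,H')$ is exchangeable, and $w(O\cap O')=0$ by \eqref{eq:zero}. Therefore
\[
0\ \ge\ \E[L_i(h)-L_i(\ghi)]=-\tfrac12\,\E\,w(\{H\wedge H'>\ghi+t\}).
\]
As in Step~3, integrating over $t$ gives $H\wedge H'\le\ghi$ almost surely. By independence, $\Pr[H(x)>\ghi(x)]^2=0$ for every $x$. Applying this on a countable dense set and using continuity, we get $H\le\ghi$ almost surely. Since $N\ge2$, we have $F=\max_iH_i$, and so $F\le\ghi$.

\paragraph{Step 6: $F$ is $w$-optimal.} As $\glo\le F\le\ghi$, the last two conditions in \eqref{eq:slack} hold for $F$. For the first condition we must show that $U=F-\glo$ is balanced.

The function $\ghi-\glo$ is balanced by \eqref{eq:slack}. Hence, for $t>0$, the predictor
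\[
g_t=\ghi\wedge(\glo+t)=\glo+\big((\ghi-\glo)\wedge t\big)
\]
satisfies \eqref{eq:slack} and lies in $\cG$. By \eqref{eq:balanced}, almost surely the set $\{F>g_t\}=\bigcup_i\{H_i>g_t\}$ is balanced for all rational $t>0$.

Lemma~\ref{lem:facts}(i) gives $U(a)\le U(b)$ for almost every pair. Suppose that $U(a)<t<U(b)$ for some rational $t$. Then $0<t<\ghi-\glo$ at $b$, and hence also at $a$. So $g_t=\glo+t$ at both points, which gives $F(a)<g_t(a)$ and $F(b)>g_t(b)$. Such pairs form a $\pi$-null set. Thus $U$ is balanced and $F$ is $w$-optimal. Since $w_F=w$, Lemma~\ref{lem:min}(i) shows that $F$ is a risk minimizer.\qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $\cX=\RR$, $c(x,x')=|x-x'|$ and $\gamma=2$. Let $x$ be uniform on $[0,2]$ and $y=\one[x>1]$. The threshold classifier at $u+2$ has offer $f^u(x)=(x-u)_+\wedge2$. Since $J(f)=\frac12\int_0^1(f(b+1)-f(b))\dd b\le\frac12$, the offer $f^0$ is a risk minimizer. So $\rho=0$ and $\Delta=M=\frac12$.

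Define $\kappa\in(0,1]$ by $\varepsilon=\frac{N-1}2\kappa^{N/(N-1)}$, so that $\delta=N\kappa/2$. Following \citet{BM04}, let firm $i$ deploy $f^{u_i}$, where the $u_i\in[\kappa,1]$ are independent with
\[
\Pr[u_i\ge u]=(\kappa/u)^{1/(N-1)}\qquad\text{for }u\in[\kappa,1].
\]
The only atom is at $1$, and it has mass $\kappa^{1/(N-1)}$.

Let $h\in\cK$ be any deviation and put $u=1-h(1)\in[-1,1]$. Then $h\le f^u$ on $[1,2]$ and $h\ge f^u$ on $[0,1]$, so $f^u$ earns at least as much as $h$. For $u\le0$, the offer $f^u$ wins almost everybody and earns zero. For $u\in(0,1]$, it earns $u/2$ if $u$ is below all rival values. It shares this amount equally in a tie for the lowest value, and otherwise it earns zero.

The expected profit of $f^u$ is therefore $u/2$ for $u\in(0,\kappa)$, is $\kappa/2$ for $u\in[\kappa,1)$, and is $\kappa/(2N)$ for $u=1$. The supremum over all deviations is $\kappa/2$. By independence, the total regret is
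\[
N\cdot\kappa^{1/(N-1)}\cdot\frac\kappa2\Big(1-\frac1N\Big)=\varepsilon,
\]
and the total expected profit is $N\kappa/2-\varepsilon=\delta-\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

\paragraph{Part (a).} The share of a deviation $f$ is one on $\{f>g\}$ and zero on $\{f<g\}$. So
\[
\Pi_i(f)=\int\sigma_i(f)\dd w-\int_{\{f>g\}}\big(\omega(x,g)-\omega(x,f)\big)\dd\mu .
\]
By \eqref{eq:cap}, the first term is at most $\rho/N$. For $f\in\cF_\eta$ the second integral is therefore at most $\eta$. Its integrand is positive under strict convexity, and is at least $\lambda(f-g)$ under $\lambda$-strong convexity.

\paragraph{Part (b), upper bound.} Here $w=(2p-1)\mu$ and $\Pi_i(f)=\int\sigma_i(f)\dd w$. By Lemma~\ref{lem:facts}(ii), $Z$ is the support of $r_-$. Let $f\in\cF_0$. By \eqref{eq:cap}, its share vanishes $r_-$-a.e. Since $g=0$ there, the relatively open set $\{f>0\}$ is $r_-$-null. Hence $f=0$ on $Z$, and so $f\le D$. In particular $g\le D$, and $\PP\le\int(D-g)\dd\mu$.

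\paragraph{Part (b), equality.} By the triangle inequality $D\in\cK$, so it suffices to show $\Pi_i(D)\ge\rho/N$. The share of $D$ is $1/N$ $r_+$-a.e.\ and zero $r_-$-a.e. At a point with $g>0$, it is one if $D>g$ and $1/N$ if $D=g$. By \eqref{eq:split}, it is enough to show that $D(a)=g(a)$ implies $D(b)=g(b)$ for $\pi$-a.e.\ pair.

The boundary of a convex set is Lebesgue-null. By Rademacher's theorem we may thus assume that $a$ is an interior point of $\cX$ at which $g$ is differentiable. The $1$-Lipschitz function $g$ has slope one along the segment from $b$ to $a$. Hence $\nabla g(a)=(a-b)/\|a-b\|$. In particular $a$ is not a maximum of $g$, so $g(a)<\gamma$.

If $D(a)=g(a)$, there is then a point $z\in Z$ with $\|a-z\|=g(a)>0$. Since $g(z)=0$, the same argument gives $\nabla g(a)=(a-z)/\|a-z\|$. Also $\|a-b\|=g(a)-g(b)\le\|a-z\|$. So $b$ lies on the segment from $a$ to $z$, and $D(b)\le\|b-z\|=g(b)$.\qed

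\subsection{Proof of Theorem~\ref{thm:binary}}

The set $\Sigma$ is a smooth compact hypersurface with unit normal $n=\nabla q/\|\nabla q\|$. For $\varphi\in C^2(\Sigma)$ with small $C^1$ norm, let
\[
\Sigma_\varphi=\{\xi+\varphi(\xi)n(\xi):\xi\in\Sigma\}.
\]
Let $n_\varphi$ be its unit normal close to $n$, and let $S_\varphi$ be the differential of $n_\varphi$ along $\Sigma_\varphi$. Both are smooth functions of $(\xi,\varphi,\nabla\varphi,\nabla^2\varphi)$, for small $(\varphi,\nabla\varphi)$ and arbitrary $\nabla^2\varphi$. At a point where $\varphi=0$ and $\nabla\varphi=0$, we have $n_\varphi=n$ and $S_\varphi=S_0-\nabla^2\varphi$. We look for a surface all of whose normal segments of length $\gamma$ break even:
\begin{equation}\label{eq:even}
\frac1\gamma\int_{-\gamma/2}^{\gamma/2}q(\xi+\varphi n+tn_\varphi)\det(I+tS_\varphi)\dd t=0\qquad\text{for all }\xi\in\Sigma .
\end{equation}

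\paragraph{Step 1: Rewriting the equation.} Let $\Psi(t)$ be the integrand. By Taylor's formula, the left side of \eqref{eq:even} is $q(\xi+\varphi n)+\gamma^2Q$. Here $Q$ is a smooth function of $(\gamma,\xi,\varphi,\nabla\varphi,\nabla^2\varphi)$ that equals $\Psi''(0)/24$ at $\gamma=0$. Where $\varphi=0$ and $\nabla\varphi=0$, we have
\[
\Psi''(0)=\partial_n^2q+2\|\nabla q\|\,(\operatorname{tr}S_0-\Delta_\Sigma\varphi),
\]
with $\Delta_\Sigma$ the Laplace--Beltrami operator. After division by $\|\nabla q(\xi)\|$, equation \eqref{eq:even} takes the form
\begin{equation}\label{eq:pde}
\Big(1-\frac{\gamma^2}{12}\Delta_\Sigma\Big)\varphi=\gamma^2Q_0(\xi)+\varphi^2Q_1(\xi,\varphi)+\gamma^2Q_2(\gamma,\xi,\varphi,\nabla\varphi,\nabla^2\varphi).
\end{equation}
The functions $Q_0,Q_1,Q_2$ are smooth, and $Q_2$ vanishes whenever $(\gamma,\varphi,\nabla\varphi)=0$. So we can write $Q_2=\gamma R_1+\varphi R_2+\nabla\varphi\cdot R_3$ with smooth $R_1,R_2,R_3$.

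\paragraph{Step 2: Solving it.} Fix an integer $k>(d+1)/2$, and let $\|\cdot\|_k$ be the norm of the Sobolev space $H^k(\Sigma)$. This space is an algebra and embeds in $C^1$. Composition with a smooth function is Lipschitz on its bounded subsets, as long as the values stay in a fixed compact part of the function's domain. For $\gamma\le1$, put
\[
\|\varphi\|_*=\|\varphi\|_k+\gamma\|\varphi\|_{k+1}+\gamma^2\|\varphi\|_{k+2}.
\]
Expanding in eigenfunctions of $\Delta_\Sigma$ gives a constant $C_0$, independent of $\gamma$, such that
\[
\Big\|\Big(1-\frac{\gamma^2}{12}\Delta_\Sigma\Big)^{-1}\psi\Big\|_*\le C_0\|\psi\|_k .
\]

Consider the ball $\|\varphi\|_*\le(C_0\|Q_0\|_k+1)\gamma^2$. On it, the $H^k$ norms of $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ are $O(\gamma^2)$, $O(\gamma)$ and $O(1)$. Hence the last two terms of \eqref{eq:pde} have $H^k$ norm $O(\gamma^3)$. For two points $\varphi,\varphi'$ of the ball, these terms differ in $H^k$ by at most a constant times
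\[
\gamma^2\|\varphi-\varphi'\|_{k+1}+\gamma^3\|\varphi-\varphi'\|_{k+2}\le\gamma\|\varphi-\varphi'\|_* .
\]
For small $\gamma$, applying the inverse operator to the right side of \eqref{eq:pde} is therefore a contraction of the ball into itself. Its fixed point $\varphi\in C^3(\Sigma)$ solves \eqref{eq:even}. It satisfies $\varphi=O(\gamma^2)$, $\nabla\varphi=O(\gamma)$ and $\nabla^2\varphi=O(1)$, uniformly on $\Sigma$.

\paragraph{Step 3: The classifier.} The surfaces $\Sigma_\varphi$ converge to $\Sigma$ in $C^1$ and are bounded in $C^2$. They therefore have tubular neighborhoods of a radius that does not depend on $\gamma$. For small $\gamma$, the segments in \eqref{eq:even} partition the closed $\gamma/2$-neighborhood $W$ of $\Sigma_\varphi$. On $W$, the coordinate $t$ is the signed distance to $\Sigma_\varphi$. The volume element is $\det(I+tS_\varphi)>0$ times the product of $\mathrm{d}t$ and surface measure on $\Sigma_\varphi$.

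For small $\gamma$, the function $q$ is strictly increasing along each segment. By \eqref{eq:even} it is negative at the lower end and positive at the upper end. Since $\varphi=O(\gamma^2)$, the set $\Sigma$ lies in the interior of $W$. The complement of this interior thus splits into two disjoint closed sets: a set $A$ on which $q>0$, and a set $A'$ on which $q<0$. Each of them is the closure of its interior. Define
\[
g=\gamma\ \text{ on }A,\qquad g=\gamma/2+t\ \text{ on }W,\qquad g=0\ \text{ on }A'.
\]
The definitions agree where they overlap. The function $g$ is locally $1$-Lipschitz on $\RR^d$, so $g\in\cK$.

We check that $g$ is the unique maximizer of $\int fq\dd x$ over $\cK$, and hence the unique risk minimizer. Let $f\in\cK$. Outside $W$ we have $(f-g)q\le0$ pointwise. Along a segment, $f-g$ is nonincreasing in $t$, while $\Psi$ has integral zero and changes sign once, from negative to positive, at some $t_0$. So
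\[
\int(f-g)\Psi\dd t=\int\big((f-g)(t)-(f-g)(t_0)\big)\Psi(t)\dd t\le0 .
\]
Thus $\int(f-g)q\dd x\le0$. Equality forces $f=g$ on $A\cup A'$ by continuity. Then $f$ rises from $0$ to $\gamma$ along each segment of length $\gamma$, so $f=g$ on $W$ as well.

Finally, the segments and the Lipschitz property give
\[
g=\big(\gamma-\operatorname{dist}(\cdot,A)\big)_+=\gamma\wedge\operatorname{dist}(\cdot,A').
\]
The first identity says that $g$ is the offer of the binary classifier $\gamma\one_A$. Since $Z=A'$, the second says that $g=D$. Assumption~\ref{ass:reg} holds by Lemma~\ref{lem:reg}, so Theorem~\ref{thm:power}(b) gives $\PP=0$.\qed

\begin{thebibliography}{99}

\bibitem[Azevedo and Gottlieb(2017)]{AG17}
E.~M. Azevedo and D.~Gottlieb. Perfect competition in markets with adverse selection. \emph{Econometrica}, 85(1), 2017.

\bibitem[Baye and Morgan(2004)]{BM04}
M.~R. Baye and J.~Morgan. Price dispersion in the lab and on the Internet: Theory and evidence. \emph{RAND Journal of Economics}, 35(3), 2004.

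\bibitem[Ben-Porat and Tennenholtz(2019)]{BT19}
O.~Ben-Porat and M.~Tennenholtz. Regression equilibrium. In \emph{Economics and Computation (EC)}, 2019.

\bibitem[Braverman and Garg(2020)]{BG20}
M.~Braverman and S.~Garg. The role of randomness and noise in strategic classification. In \emph{Foundations of Responsible Computing (FORC)}, 2020.

\bibitem[Fahli and Galichon(2026)]{FG26}
A.~Fahli and A.~Galichon. Optimal transport in economics. arXiv:2609.06277, 2026.

\bibitem[Farina and Perdomo(2026)]{FP26}
G.~Farina and J.~C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

\bibitem[Hardt and Mendler-D\"unner(2023)]{HM23}
M.~Hardt and C.~Mendler-D\"unner. Performative prediction: Past and future. arXiv:2310.16608, 2023.

\bibitem[Hardt et~al.(2016)]{HMPW16}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2016.

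\bibitem[Hardt et~al.(2022)]{HJM22}
M.~Hardt, M.~Jagadeesan, and C.~Mendler-D\"unner. Performative power. arXiv:2203.17232, 2022.

\bibitem[Hartline et~al.(2024)]{HLZ24}
J.~D. Hartline, S.~Long, and C.~Zhang. Regulation of algorithmic collusion. In \emph{Symposium on Computer Science and Law}, 2024.

\bibitem[Jagadeesan et~al.(2022)]{JJH22}
M.~Jagadeesan, M.~I. Jordan, and N.~Haghtalab. Competition, alignment, and equilibria in digital marketplaces. arXiv:2208.14423, 2022.

\bibitem[Jann and Schottm\"uller(2015)]{JS15}
O.~Jann and C.~Schottm\"uller. Correlated equilibria in homogeneous good Bertrand competition. \emph{Journal of Mathematical Economics}, 57:31--37, 2015.

\bibitem[Kephart and Conitzer(2016)]{KC16}
A.~Kephart and V.~Conitzer. The revelation principle for mechanism design with reporting costs. In \emph{Economics and Computation (EC)}, 2016.

\bibitem[Kojima and Pakzad-Hurson(2025)]{KP25}
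F.~Kojima and B.~Pakzad-Hurson. Bertrand menu competition. arXiv:2504.16842, 2025.

\bibitem[Maiti et~al.(2026)]{MLJR26}
A.~Maiti, J.~Liu, K.~Jamieson, and L.~J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

\bibitem[Mendler-D\"unner et~al.(2024)]{MCH24}
C.~Mendler-D\"unner, G.~Carovano, and M.~Hardt. An engine not a camera: Measuring performative power of online search. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Narang et~al.(2022)]{NFDFR22}
A.~Narang, E.~Faulkner, D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. arXiv:2201.03398, 2022.

\bibitem[Perez-Richet and Skreta(2023)]{PS23}
E.~Perez-Richet and V.~Skreta. Fraud-proof non-market allocation mechanisms. Working paper, 2023.

\bibitem[Riley(1979)]{Riley79}
J.~G. Riley. Informational equilibrium. \emph{Econometrica}, 47(2), 1979.

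\bibitem[Rockafellar(1976)]{Rock76}
R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM Journal on Control and Optimization}, 14(5), 1976.

\bibitem[Rothschild and Stiglitz(1976)]{RS76}
M.~Rothschild and J.~Stiglitz. Equilibrium in competitive insurance markets: An essay on the economics of imperfect information. \emph{Quarterly Journal of Economics}, 90(4), 1976.

\bibitem[Shekhtman and Dean(2024)]{SD24}
E.~Shekhtman and S.~Dean. Strategic usage in a multi-learner setting. In \emph{Artificial Intelligence and Statistics (AISTATS)}, 2024.

\bibitem[Topkis(1978)]{Topkis78}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 1978.

\bibitem[Villani(2009)]{Villani09}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[von Luxburg and Bousquet(2004)]{vLB04}
U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{Journal of Machine Learning Research}, 5, 2004.

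\end{thebibliography}

\end{document}
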